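\documentclass[12pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pv}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{On the Maximum of Products of Stable Random Variables: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $1<p<q<2$, and let $(\xi_i)_{i=1}^n$ and $(\eta_j)_{j=1}^m$ be independent families of iid $q$-stable and iid $p$-stable random variables. Prochno and Riemer showed that $\Ex\max_{i,j}|a_{ij}\xi_i\eta_j|$ is equivalent to the $\ell_p^m(\ell_q^n)$-norm of $(a_{ij})$, with constants independent of $n$ and $m$. We give a short proof which uses only the order of the stable tails and the elementary bounds for the probability of a union. It needs neither Orlicz functions nor the theorem of Gordon, Litvak, Sch\"utt and Werner. The same tools give the companion results of Prochno and Riemer for gaussian and $\log$-$\gamma_{1,p}$ distributed variables.
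\end{abstract}

\section{Introduction and Notation}

Let $\xi$ be an integrable random variable with independent copies $\xi_1,\dots,\xi_n$ on $(\Omega_1,\mathfrak A_1,\Pv_1)$. Gordon, Litvak, Sch\"utt and Werner \cite{GLSW1,GLSW2}, building on combinatorial inequalities of Kwapie\'n and Sch\"utt \cite{KS}, found the order of their expected weighted maximum. We quote the result for comparison only.

\begin{theorem}[\cite{GLSW1,GLSW2}]\label{thm:glsw}
Put $M_\xi(s)=\Ex(s|\xi|-1)_+$. Then $\Ex\max_i|x_i\xi_i|\sim\norm{x}_{M_\xi}$ for all $x\in\R^n$.
\end{theorem}

Here $\norm{x}_M=\inf\{t>0:\sum_iM(|x_i|/t)\le1\}$ is the Orlicz norm given by a convex function $M:[0,\infty)\to[0,\infty)$ with $M(0)=0$. If $M\not\equiv0$ and $x\neq0$, then $\sum_iM(|x_i|/\norm{x}_M)=1$ by continuity.

Now take independent copies $\eta_1,\dots,\eta_m$ of a random variable $\eta$ on a second space $(\Omega_2,\mathfrak A_2,\Pv_2)$, and a matrix $a=(a_{ij})\in\R^{n\times m}$. On the product space, with $\Pv=\Pv_1\otimes\Pv_2$ and $\Ex=\Ex_{\Omega_1}\Ex_{\Omega_2}$, consider
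$$W=\max_{i,j}|a_{ij}\xi_i(\omega_1)\eta_j(\omega_2)|.$$
This is a maximum of dependent variables. The main theorem of Prochno and Riemer \cite[Theorem 2.1]{PR} states that for $q$-stable $\xi$ and $p$-stable $\eta$, $1<p<q<2$,
\begin{equation}\label{eq:main}
\Ex W\sim_{p,q}\norm{a}_{\ell_p(\ell_q)}:=\Big(\sum_{j=1}^m\norm{(a_{ij})_{i=1}^n}_q^p\Big)^{1/p}.
\end{equation}
Their proof uses the stable case of Theorem \ref{thm:glsw} for $\eta$ and for $\xi$, the triangle inequality and Jensen's inequality. It then applies Theorem \ref{thm:glsw} a third time, to $|\xi|^p$, and estimates the resulting Orlicz function. Alonso-Guti\'errez, Passenbrunner and Prochno \cite{APP} extended \eqref{eq:main} to other distributions and norms by the same scheme. They also pointed out that only the tails of the stable laws matter, so that other laws with power tails allow exponents beyond $2$.

In Section 2 we prove \eqref{eq:main} by estimating $\Pv(W\ge t)$ directly. This removes all three uses of Theorem \ref{thm:glsw}, the Orlicz function and both convexity steps. The gaussian case, which takes several pages in \cite{PR}, then needs only two crude tail bounds. Section 3 contains the remaining results of \cite{PR}.

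Our contribution is the shorter route; the ingredients are classical. Grouping the entries by columns and bounding the $p$-th moment of each column maximum is taken from \cite{PR}. Conditioning on the lighter factor of a product is the idea behind Breiman's lemma \cite{Br}. Splitting an event according to a first index is familiar from L\'evy's inequality.

We write $\sim$ for equivalence up to absolute constants and indicate any dependence on parameters by subscripts. Stable laws are always nondegenerate. In \eqref{eq:main} they are normalized to have characteristic functions $e^{-|s|^q}$ and $e^{-|s|^p}$. Other scale, skewness and shift parameters are covered as well, and then enter the constants.

\section{Estimates for $\Ex_{\Omega_1}\Ex_{\Omega_2}\max_{i,j}|a_{ij}\xi_i\eta_j|$}

We say that a random variable $\zeta$ has \emph{tails of order $r$}, with constants $0<c\le1\le C$, if
\begin{equation}\label{eq:tail}
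c\,u^r\le\Pv(u|\zeta|\ge1)\le C\,u^r\qquad(0\le u\le1).
\end{equation}
The right-hand inequality then holds for all $u\ge0$. It is classical that $r$-stable variables, $1<r<2$, have tails of order $r$; a proof is included in Observation \ref{obs:stable}.

We use two elementary facts. For independent events $A_i$, the inequality $1-x\le e^{-x}$ and the union bound give
\begin{equation}\label{eq:union}
1-\exp\Big(-\sum_i\Pv(A_i)\Big)\le\Pv\Big(\bigcup_iA_i\Big)\le\sum_i\Pv(A_i).
\end{equation}
If $Y\ge0$ satisfies $\Pv(Y\ge t)\le Lt^{-r}$ for $t\ge1$, then for $0<s<r$
\begin{equation}\label{eq:moment}
\Ex Y^s\le1+\int_1^\infty st^{s-1}Lt^{-r}\,dt=1+\frac{Ls}{r-s}.
\end{equation}

For the lower bound we let the $\eta_j$ select one column and then look for a large entry in that column alone. For the upper bound we add up the probabilities over the columns. Neither step involves the joint law of two columns, so their dependence plays no role.

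\begin{theorem}\label{thm:main}
Let $1<p<q<\infty$. Suppose that $\xi$ has tails of order $q$ and $\eta$ has tails of order $p$, both with constants $c,C$. Then, for all $a\in\R^{n\times m}$,
$$\Ex_{\Omega_1}\Ex_{\Omega_2}\max_{i,j}|a_{ij}\xi_i\eta_j|\sim_{p,q,c,C}\norm{\big(\norm{(a_{ij})_{i=1}^n}_q\big)_{j=1}^m}_p.$$
In particular, \eqref{eq:main} holds for $q$-stable $\xi$ and $p$-stable $\eta$ whenever $1<p<q<2$.
\end{theorem}

\begin{proof}
Put $b_j=\norm{(a_{ij})_{i=1}^n}_q$. Deleting zero columns and rescaling, we may assume that all $b_j>0$ and $\sum_jb_j^p=1$. Let
$$x_{ij}=|a_{ij}|/b_j,\qquad Z_j=\max_ix_{ij}|\xi_i|,\qquad\text{so that}\qquad W=\max_jb_jZ_j|\eta_j|.$$
Since $\sum_ix_{ij}^q=1$, \eqref{eq:tail} and \eqref{eq:union} give $\Pv_1(Z_j\ge1)\ge1-e^{-c}$ and $\Pv_1(Z_j\ge t)\le Ct^{-q}$. Hence, by \eqref{eq:moment},
\begin{equation}\label{eq:column}
\Pv_1(Z_j\ge1)\ge\delta\qquad\text{and}\qquad\Ex_{\Omega_1}Z_j^p\le K\qquad\text{for all }j,
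\end{equation}
where $\delta=1-e^{-c}$ and $K=1+Cp/(q-p)$.

\medskip\noindent
\underline{Lower bound.} Let $J$ be the first index $j$ with $b_j|\eta_j|\ge1$. Since $\sum_jb_j^p=1$, such an index exists with probability at least $1-e^{-c}$, again by \eqref{eq:tail} and \eqref{eq:union}. If $J=j$ and $Z_j\ge1$, then $W\ge1$. As $J$ depends only on $\omega_2$ and $Z_j$ only on $\omega_1$,
$$\Ex W\ge\Pv(W\ge1)\ge\sum_j\Pv_2(J=j)\,\Pv_1(Z_j\ge1)\ge(1-e^{-c})\,\delta.$$

\noindent
\underline{Upper bound.} Applying \eqref{eq:tail} to $\eta_j$ for fixed $\omega_1$, we get for all $t>0$
$$\Pv(W\ge t)\le\sum_j\Ex_{\Omega_1}\Pv_2\big(b_jZ_j|\eta_j|\ge t\big)\le Ct^{-p}\sum_jb_j^p\,\Ex_{\Omega_1}Z_j^p\le CKt^{-p}.$$
Thus $\Ex W\le1+CK/(p-1)$ by \eqref{eq:moment}.
\end{proof}

The fact about stable laws used in the last sentence of the theorem is a weak form of their tail asymptotics \cite[Property 1.2.15]{ST}. To keep the paper self-contained, we derive it by the usual truncation argument.

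\begin{obs}\label{obs:stable}
Every $r$-stable random variable $\zeta$, $1<r<2$, has tails of order $r$.
\end{obs}

\begin{proof}
For $s\ge0$ we have $\Ex e^{\mathrm is\zeta}=\exp(-\lambda s^r+\mathrm i(\mu s+\nu s^r))$ with $\lambda>0$ and $\mu,\nu\in\R$. So $\psi(s)=\Ex(1-\cos s\zeta)$ is continuous and positive for $s>0$, and $\psi(s)/s^r\to\lambda$ as $s\downarrow0$. Hence $\alpha s^r\le\psi(s)\le\beta s^r$ on $[0,1]$ for some $\alpha>0$ and $\beta\ge1$.

Let $t\ge1$. Since $1-\frac{\sin y}{y}$ is nonnegative, and at least $\frac17$ for $|y|\ge1$,
$$\frac17\,\Pv(|\zeta|\ge t)\le\Ex\Big(1-\frac{\sin(\zeta/t)}{\zeta/t}\Big)=t\int_0^{1/t}\psi(s)\,ds\le\beta t^{-r}.$$
This is the upper bound in \eqref{eq:tail}, with $C=7\beta$. It implies $\Ex\min(\zeta^2,t^2)\le\int_0^t2Cv^{1-r}dv=2Ct^{2-r}/(2-r)$. Using $1-\cos y\le\min(2,y^2/2)$, we obtain for $0<\varepsilon\le1$
$$\alpha\varepsilon^rt^{-r}\le\psi(\varepsilon/t)\le2\,\Pv(|\zeta|\ge t)+\frac{C\varepsilon^2}{2-r}\,t^{-r}.$$
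As $r<2$, we can fix $\varepsilon$ with $C\varepsilon^2/(2-r)\le\alpha\varepsilon^r/2$. The lower bound in \eqref{eq:tail} follows with $c=\alpha\varepsilon^r/4$.
\end{proof}

We turn to gaussian $\xi$. As in \cite{PR}, let $M(0)=0$ and
\begin{equation}\label{eq:M}
M(s)=\begin{cases}e^{-3/(2s^2)},&0<s<1,\\ e^{-3/2}(3s-2),&s\ge1.\end{cases}
\end{equation}

\begin{theorem}\label{thm:gauss}
Let $1<p<\infty$, let $\xi$ be standard gaussian, and let $\eta$ have tails of order $p$ with constants $c,C$. Then, for all $a\in\R^{n\times m}$,
$$\Ex_{\Omega_1}\Ex_{\Omega_2}\max_{i,j}|a_{ij}\xi_i\eta_j|\sim_{p,c,C}\norm{\big(\norm{(a_{ij})_{i=1}^n}_M\big)_{j=1}^m}_p.$$
In particular, this holds for $p$-stable $\eta$, $1<p<2$.
\end{theorem}

The stable case is \cite[Theorem 2.2]{PR}, in the form announced at the start of Section 2 of that paper and used in its proof. (In the arXiv version, the statements of Theorems 2.2 and 3.4 have the laws of $\xi$ and $\eta$ interchanged. The case $m=1$ shows that the gaussians must carry the inner index.) The next observation takes the place of \eqref{eq:tail} for $\xi$.

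\begin{obs}\label{obs:gauss}
Let $\xi$ be standard gaussian, let $x\ge0$ with $M(x)\le1$, and let $t\ge2$. Then
$$\Pv(x|\xi|\ge1)\ge\tfrac1{10}M(x)\qquad\text{and}\qquad\Pv(x|\xi|\ge t)\le10\,M(x)\,e^{-t^2/72}.$$
\end{obs}

\begin{proof}
We may assume $x>0$. For $u\ge1$, integrating the density of $|\xi|$ over $[u,\sqrt3u]$ gives
$$\Pv(|\xi|\ge u)\ge\sqrt{2/\pi}\,(\sqrt3-1)\,e^{-3u^2/2}\ge\tfrac12e^{-3u^2/2}.$$
So $\Pv(x|\xi|\ge1)$ is at least $\frac12M(x)$ if $x\le1$, and at least $\frac12e^{-3/2}\ge\frac1{10}M(x)$ if $x>1$.

For the second estimate, note that $x<3$ because $M(3)>1$. Also $e^{-3/(2x^2)}\le5M(x)$, because $M\ge\frac15$ on $[1,\infty)$. Since $t^2\ge3+t^2/4$,
\[\Pv(x|\xi|\ge t)\le2e^{-t^2/(2x^2)}\le2e^{-3/(2x^2)}e^{-t^2/72}\le10\,M(x)\,e^{-t^2/72}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Put $b_j=\norm{(a_{ij})_{i=1}^n}_M$. Normalize and define $x_{ij}$ and $Z_j$ as in the proof of Theorem \ref{thm:main}. Now $\sum_iM(x_{ij})=1$, so Observation \ref{obs:gauss} and \eqref{eq:union} give
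$$\Pv_1(Z_j\ge1)\ge1-e^{-1/10},\qquad\Pv_1(Z_j\ge t)\le10\,e^{-t^2/72}\quad(t\ge2).$$
Thus \eqref{eq:column} holds with $\delta=1-e^{-1/10}$ and $K=2^p+10p\int_2^\infty t^{p-1}e^{-t^2/72}dt$. The lower and upper bounds in the proof of Theorem \ref{thm:main} use no other property of the $Z_j$, so they apply unchanged.
\end{proof}

\section{Generation of truncated $\ell_p$-norms}

A $\log$-$\gamma_{1,p}$ (or Pareto) distributed random variable $\xi$ has density $pv^{-p-1}$ on $[1,\infty)$. Thus $\Pv(\xi\ge t)=t^{-p}$ for $t\ge1$, and $\xi$ has tails of order $p$ with $c=C=1$.

The one-index result \cite[Theorem 3.1]{PR} also follows from \eqref{eq:union}. Here the argument is the standard one for maxima of independent variables, cf.\ \cite[Lemma 6.9]{LT}.

\begin{theorem}\label{thm:pareto}
Let $p>1$ and let $\xi_1,\dots,\xi_n$ be iid $\log$-$\gamma_{1,p}$ distributed. Put $N(s)=\frac{s^p}{p-1}$ for $0\le s\le1$ and $N(s)=\frac{ps}{p-1}-1$ for $s>1$. Then, for all $x\in\R^n$,
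$$(1-e^{-1})\norm{x}_N\le\Ex\max_i|x_i\xi_i|\le2\norm{x}_N.$$
\end{theorem}

\begin{proof}
We have $N(s)=\int_1^\infty\Pv(s\xi\ge t)\,dt$: for $s\le1$ the integrand is $s^pt^{-p}$, and for $s>1$ the integral is $s\,\Ex\xi-1$. Assume $\norm{x}_N=1$ and put $h(t)=\sum_i\Pv(|x_i\xi_i|\ge t)$. Then $h$ is nonincreasing and $\int_1^\infty h(t)\,dt=1$. By \eqref{eq:union},
$$(1-e^{-1})\min(1,h(t))\le\Pv\big(\max_i|x_i\xi_i|\ge t\big)\le\min(1,h(t)).$$
It remains to see that $1\le\int_0^\infty\min(1,h(t))\,dt\le2$. Each of the intervals $(0,1]$ and $[1,\infty)$ contributes at most $1$. The first contributes exactly $1$ if $h(1)\ge1$, and the second does so otherwise.
\end{proof}

The exponent $2$ gives Corollary 3.2 and Theorems 3.3 and 3.4 of \cite{PR}.

\begin{cor}
Let $x\in\R^n$ and $a\in\R^{n\times m}$.
\begin{enumerate}
\item[(i)] If $\xi$ is $\log$-$\gamma_{1,2}$ distributed, then $\Ex\max_i|x_i\xi_i|\sim\norm{x}_2$.
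\item[(ii)] If $\xi$ is $\log$-$\gamma_{1,2}$ distributed and $\eta$ is normalized $p$-stable, $1<p<2$, then
$$\Ex W\sim_p\norm{\big(\norm{(a_{ij})_{i=1}^n}_2\big)_{j=1}^m}_p.$$
\item[(iii)] If $\xi$ is standard gaussian and $\eta$ is $\log$-$\gamma_{1,2}$ distributed, then, with $M$ as in \eqref{eq:M},
$$\Ex W\sim\norm{\big(\norm{(a_{ij})_{i=1}^n}_M\big)_{j=1}^m}_2.$$
\end{enumerate}
\end{cor}

\begin{proof}
For $p=2$ we have $N(s)=s^2$ on $[0,1]$ and $N>1$ on $(1,\infty)$. Hence $\norm{\cdot}_N=\norm{\cdot}_2$, and Theorem \ref{thm:pareto} gives (i). Part (ii) is Theorem \ref{thm:main} with $q=2$, and (iii) is Theorem \ref{thm:gauss} with $p=2$.
\end{proof}

\end{document}
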